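# SOME LIMITS ON CONVERGENCE RATES FOR THE INTERCEPT IN BINARY RESPONSE MODELS WITH LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study estimation of the intercept in a semiparametric binary response model whose error is independent of the regressors and has a positive log-concave density. For centered normal regressors, and under bounds on location and scale, we find the asymptotic minimax risk with its constant. It vanishes more slowly than every power of the sample size. We also show that no estimator can strengthen the consistency theorem of Dominitz and Sherman (2005) to a polynomial rate. Finally, we determine the best local rate at each error distribution, up to logarithms, when the index has a log-concave density with a polynomially bounded score and an accurate preliminary slope estimator is available. A single confidence interval attains all of these rates. At Laplace errors the rate is nearly root-$n$, even with normal regressors.

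## 1. Introduction

Much is known about estimating slopes in the semiparametric binary response model with independent errors, where root-$n$ and efficient procedures are available (Klein and Spady, 1993). The intercept is harder, because it depends on the error distribution in regions that the regressors rarely reach. Lewbel (1997) estimates it by inverse density weighting. Khan and Tamer (2010) show that it is irregularly identified and that the rates of trimmed estimators depend on relative tail thickness. Root-$n$ results require conditions that restore regularity (Tan and Zhang, 2018; Groeneboom and Hendrickx, 2018).

Dominitz and Sherman (2005), hereafter DS, work under a different restriction. To make their iterative least squares (ILS) mapping contract, they assume that the error is log-concave. Their Theorem 7 gives consistency of the ILS estimator, intercept included, but no rate. Their general Theorem 1 delivers rates $n^\delta$, and their second stage achieves $\delta=1/2$, but only after discarding the intercept. Log-concavity controls tails, so one might hope that it secures some polynomial rate for the whole parameter vector.

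We show that it does not, and we determine what it does secure.

First, take centered normal regressors and an index with variance $\tau^2$. Suppose the median of the latent threshold is at most $a$ in absolute value and its scale is at most $\sigma$. The minimax absolute error for the intercept is then asymptotic to

$$0.0809\ldots\times\sigma\cosh(a/\sigma)\,\exp\{\tau^2/\sigma^2-(\tau/\sigma)\sqrt{2\ln n}\}.$$

Moreover, every estimator misses every polynomial rate at some fixed error distribution allowed by DS.

Second, we give a formula for the best local rate at each positive log-concave error density, up to powers of $\ln n$. This requires a log-concave index density with a polynomially bounded score and, for attainment, a preliminary slope estimator. The formula balances sampling noise against the bias of continuing each tail exponentially. With normal regressors it gives the square of the trimming error at logistic errors, and $n^{-1/2}$ at Laplace errors. One confidence interval achieves these rates without knowing the error distribution.

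The closest earlier work on log-concavity concerns directly observed data. Schuhmacher, Hüsler, and Dümbgen (2011) and Dümbgen, Kolesnyk, and Wilke (2017) intersect a confidence band with a shape restriction to bound moments. We borrow this device, in the multiscale form of Hengartner and Stark (1995) and Dümbgen (2003). With direct data the mean is root-$n$ estimable, so the extrapolation problem studied here does not limit the rate. Our gain at Laplace errors is akin to the adaptation to log-linear densities found by Kim, Guntuboyina, and Samworth (2018). Our local benchmark follows Donoho and Liu (1991) and Cai, Low, and Xia (2013). We know of no earlier minimax constant or local rate for the intercept under log-concavity.

Section 2 develops the local theory, Section 3 treats normal regressors, and Section 4 concludes. All proofs are in the appendix.

## 2. Theory

Let $Y=\mathbf 1\{u\le\alpha+T\}$, where $T=X_0+W'\gamma$ is the index, $X=(X_0,W')'$ is observed, and $Eu=0$.¹ Let $F$ and $f$ be the distribution function and density of the threshold $U=u-\alpha$, and put $S=1-F$. Then

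$$\alpha=\alpha(F)=\int_{-\infty}^0F-\int_0^\infty S .$$

Let $\mathcal F$ be the set of distribution functions with a positive log-concave density on $\mathbb R$. We fix $\gamma$ and the law of $X$, and write $P_F$ for the law of the sample. Throughout, $L=\ln n$, and we maintain two assumptions.

**B1.** The pairs $(Y_i,X_i)$, $i\le n$, are iid, $u$ is independent of $X$, and $F\in\mathcal F$.

**B2.** $T$ has a positive log-concave density $g$. For some $K\ge0$ and $C_g<\infty$, $|(\ln g)'(t)|\le C_g(1+|t|)^K$ almost everywhere.

Normal regressors satisfy B2 with $K=1$. The exponential regressors in the simulations of DS satisfy it with $K=0$.

Let $m=S/f$. Log-concavity makes $m$ nonincreasing (Bagnoli and Bergstrom, 2005), so $S(t)\le S(b)e^{-(t-b)/m(b)}$ for $t\ge b$. Define

$$D(b)=\int_b^\infty\left[S(b)e^{-(t-b)/m(b)}-S(t)\right]dt,\qquad V_n(b)=\left[\frac1n\int_0^b\frac{S}{g}\right]^{1/2}.$$

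Since $D(b)=S(b)m(b)-\int_b^\infty S$, we have $D'=Sm'\le0$ almost everywhere and $D(\infty)=0$. Put

$$r_n^+(F)=\inf_{b\ge1}\{D(b)+V_n(b)\}.$$

Define $r_n^-(F)$ in the same way from $(-U,-T)$, and let $r_n(F)=r_n^+(F)+r_n^-(F)$.

**THEOREM 1:** *For each $F\in\mathcal F$ there are $F_n\in\mathcal F$ such that*

(i) *the total variation distance between $P_{F_n}$ and $P_F$ tends to zero;*

(ii) *$|\alpha(F_n)-\alpha(F)|\ge r_n(F)/L^3$ for all large $n$.*

REMARK 1. Consequently, every estimator errs by at least $r_n(F)/(2L^3)$ with probability at least $1/2-o(1)$, under either $F$ or $F_n$. An interval with asymptotic coverage $1-\eta$ under both has length at least $r_n(F)/L^3$ with $P_F$-probability at least $1-2\eta-o(1)$. These bounds hold even when $\gamma$ and $g$ are known.

We now construct an interval that matches this bound up to logarithms. Compute a slope estimator $\tilde\gamma$ from the observations $i\le n/2$. For $i>n/2$ put $\tilde T_i=X_{0i}+W_i'\tilde\gamma$. Let

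$$\epsilon_n=L^2/\sqrt n,\qquad \pi_n(F)=P_F\{\max_{i>n/2}|\tilde T_i-T_i|>\epsilon_n\}.$$

If $\tilde\gamma$ is root-$n$ consistent and $|W|$ has an exponential moment, then $\pi_n(F)\to0$. If $\gamma$ is known or $W$ is absent, then $\pi_n(F)=0$.

A dyadic interval has the form $J=[j2^{-l},(j+1)2^{-l})$, with integers $j$ and $l\ge0$. For a power of two $h$ with $4\epsilon_n\le h\le|J|$, divide $J$ into bins of length $h$. Call $(J,h)$ *active* if every bin contains some $\tilde T_i$. For an active pair, let $N$ be the smallest bin count. Let $Z$ be $h$ times the sum of the bin averages of $1-Y_i$.

Write $v_G(J)=\min\{\int_JG,\int_J(1-G)\}$. Let $\mathcal C_n$ consist of the $G\in\mathcal F$ such that, for every active pair,

$$\left|Z-\int_J(1-G)\right|<3\sqrt{Lh\,v_G(J)/N}+8Lh. \tag{1}$$

Let $I_n$ be the smallest closed interval containing $\{\alpha(G):G\in\mathcal C_n\}$.² Let $\hat\alpha_n$ be its midpoint if $\emptyset\ne I_n\subseteq[-L,L]$, and zero otherwise.

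**THEOREM 2:** *The interval $I_n$ has the following properties.*

(i) *For all $n$ beyond a universal constant and all $F\in\mathcal F$, $P_F\{\alpha(F)\in I_n\}\ge1-2/n-\pi_n(F)$.*

(ii) *If $F\in\mathcal F$ and $\pi_n(F)\to0$, then both $|I_n|$ and $|\hat\alpha_n-\alpha(F)|$ are $O_p(L^{4K+4}r_n(F))$.*

REMARK 2. The reason that $D$ appears is that the data can certify an exponential tail. Suppose $S(t)$ is proportional to $e^{-\lambda t}$ just to the left of $b$. Log-concavity gives $f(t)\le f(b)e^{-\lambda(t-b)}$ for $t\ge b$. This envelope has mass exactly $S(b)$, so $f$ must equal it. Lemma 2A shows that the argument is stable under small errors.

## 3. An Application to Normal Regressors

In this section $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\tau^2=\operatorname{Var}T$. To obtain $\tilde\gamma$, regress $Y$ on $X$ by least squares and divide the coefficients of $W$ by that of $X_0$ (Brillinger, 1982).

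For $a,\sigma>0$, let $\mathcal F(a,\sigma)$ contain the $F\in\mathcal F$ whose median lies in $[-a,a]$ and whose density at the median is at least $1/(2\sigma)$. Define

$$\omega=\max_{0<\theta<1}(1-\theta)\{-\ln(1-\theta)-\theta\}=0.1619\ldots,$$

$$t_n=\tau\sqrt{2L}-\tau^2/\sigma,\qquad R_n=\tfrac12\,\omega\,\sigma\cosh(a/\sigma)\,e^{-t_n/\sigma}.$$

**THEOREM 3:** *With normal regressors as above, as $n\to\infty$,*

$$\inf_{\tilde\alpha}\ \sup_{F\in\mathcal F(a,\sigma)}E_F|\tilde\alpha-\alpha(F)|=(1+o(1))R_n ,$$

*where the infimum is over all estimators. The estimator $\hat\alpha_n$, which does not use $a$, $\sigma$, $\gamma$, or $\Sigma$, attains this asymptotic risk.*

When $\tau/\sigma=1/2$, raising $n$ from $10^3$ to $10^6$ divides $R_n$ by only about $2.2$.

The results of DS concern a fixed distribution, while the least favorable distributions in Theorem 3 change with $n$. The next result closes that gap.

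**THEOREM 4:** *With normal regressors as above, for every sequence of estimators $\tilde\alpha_n$ there is a fixed $F\in\mathcal F$, with a smooth density within a factor of two of the logistic density, such that*

$$\limsup_{n\to\infty}P_F\left\{|\tilde\alpha_n-\alpha(F)|\ge e^{-5\tau\sqrt L}\right\}\ge\tfrac12 .$$

REMARK 3. These models meet the distributional assumptions of Theorem 7 of DS.³ Its conclusion therefore cannot be improved to $O_p(n^{-\delta})$ for any $\delta>0$. No change of starting value, trimming, stopping rule, or estimator helps.

Table 1 evaluates $r_n$ for three standard error distributions. For comparison it gives the usual balance for trimming, in which $D(b)$ is replaced by the discarded tail $\int_b^\infty S$. The entries follow from the definitions and these facts:

- For Laplace errors, $D(b)=0$ beyond the mode.
- For logistic errors, $D(b)=e^{-b}-\ln(1+e^{-b})\sim e^{-2b}/2$.
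- For normal errors, $D(b)\sim b^{-2}\int_b^\infty S$.

**Table 1: Rates at $\alpha=0$, up to powers of $L$**

| Error | Index | Trimming | $r_n(F)$ |
|---|---|---|---|
| Laplace | $N(0,\tau^2)$ | $e^{-\tau\sqrt{2L}}$ | $n^{-1/2}$ |
| Logistic | $N(0,\tau^2)$ | $e^{-\tau\sqrt{2L}}$ | $e^{-2\tau\sqrt{2L}}$ |
| Normal | $N(0,\tau^2)$, $\tau<1$ | $n^{-\tau^2/(1+\tau^2)}$ | $n^{-\tau^2/(1+\tau^2)}$ |
| Laplace | Laplace, rate $\lambda>1$ | $n^{-1/(\lambda+1)}$ | $n^{-1/2}$ |
| Logistic | Laplace, rate $\lambda>1$ | $n^{-1/(\lambda+1)}$ | $n^{-2/(\lambda+3)}$ |

In every row the usual variance bound $\int FS/g$ is infinite.

REMARK 4. The gain in the first row needs log-concavity of the density itself. Continue a Laplace density of scale $\sigma$ as a constant beyond $t_n+1$, until its mass is exhausted. Both $\ln F$ and $\ln S$ remain concave. The change is asymptotically undetectable, by (8) below, yet it moves $\alpha$ by a multiple of $e^{-t_n/\sigma}$.

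## 4. Summary

Log-concavity does not guarantee any polynomial rate for the binary response intercept. With centered normal regressors, Theorem 3 gives the exact asymptotic minimax risk over $\mathcal F(a,\sigma)$. At particular error distributions log-concavity can be worth a great deal. Under B2, and given an accurate slope estimator, Theorems 1 and 2 identify the best local rate as $r_n(F)$ up to logarithms. We have not determined the best logarithmic factors or an efficient way to compute $I_n$, and we do not claim that ILS attains these rates.

## NOTES

1. DS use the normalization $Eu=0$ implicitly, when they deduce that the true parameter is a fixed point of the population ILS mapping.

2. There are finitely many strict inequalities (1). Both they and $\alpha(\cdot)$ are continuous in the separable metric $\int|G-G'|$. The endpoints of $I_n$ can thus be computed over a fixed countable subset of $\mathcal F$, and are measurable.

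3. In this note $\phi$, $c_n$, $F(t,\phi)$, $\nu$, and $\pi$ are as in DS. For $\phi$ near the truth, normality gives $F(t,\phi)=EF(k_0+k_1t+k_2'\zeta)$. Here $\zeta$ is standard normal, the $k$'s are smooth in $\phi$, and $k_1$ is near one. In the proof of Theorem 4, $f$ is comparable to the logistic density and $f'/f$ is bounded. So $F(\cdot,\phi)$ is increasing, with tails comparable to $e^{-k_1|t|}$. This gives their A4–A10 with $c_n=\sqrt{\ln\ln n}$. Differentiation under the expectation bounds $\nu$, $\pi$, and their first two derivatives by polynomials in $|t|$, which gives A11. Their prewhitening shifts the intercept by only $O_p(n^{-1/2})$.

## APPENDIX

The letters $C$ and $c$ denote positive constants that do not depend on $n$. They are universal in the three lemmas. Write $g_J=\inf_Jg$.

**LEMMA 1A:** *For $n$ beyond a universal constant and $F\in\mathcal F$, there is an event $\mathcal E_n$ with $P_F\mathcal E_n\ge1-2/n-\pi_n(F)$ on which $F\in\mathcal C_n$ and the following holds. For all $G\in\mathcal C_n$ and all dyadic $J$ with $|J|\ge\max\{4\epsilon_n,L^2/(ng_J)\}$,*

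$$\left|\int_J(G-F)\right|\le CL^3\left[\sqrt{\frac{v_F(J)}{ng_J}}+\frac1{ng_J}+\frac1{\sqrt n}\right]. \tag{2}$$

PROOF. Condition on the first half of the sample and on all regressors, and suppose $\max_i|\tilde T_i-T_i|\le\epsilon_n$. Fix an active pair. If $\tilde T_i$ and $t$ share a bin, then $S(t+2h)\le S(T_i)\le S(t-2h)$. Hence $|EZ-\int_JS|\le2h$.

The variable $Z$ is a weighted sum of independent Bernoulli variables. The weights are at most $h/N$ and sum to $|J|$. Therefore

$$\operatorname{Var}Z\le(h/N)\min\{EZ,|J|-EZ\}\le(h/N)\{v_F(J)+2h\}.$$

By Bernstein's inequality, $|Z-EZ|\le\sqrt{6L\operatorname{Var}Z}+2Lh/N$ except with probability $2n^{-3}$. This bound implies (1) for $F$. There are at most $nL^2$ active pairs, so $F\in\mathcal C_n$ except with conditional probability $1/n$.

Suppose $F,G\in\mathcal C_n$ and put $x=|\int_J(G-F)|$. Since $v_G(J)\le v_F(J)+x$, adding the two inequalities (1) gives

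$$x\le6\sqrt{Lhv_F(J)/N}+3\sqrt{Lhx}+16Lh .$$

It follows that

$$x\le12\sqrt{Lhv_F(J)/N}+41Lh. \tag{3}$$

Now consider the dyadic intervals of length at least $4\epsilon_n$ whose middle halves contain, in expectation, at least $L^2/4$ of the $T_i$, $i>n/2$. There are at most $nL$ of them. By Chernoff's bound, all these counts are at least half their expectations, except with probability $nLe^{-L^2/32}\le1/n$. Let $\mathcal E_n$ be the intersection of the three events considered.

For $J$ as in the statement, let $h$ be the smallest power of two that is at least $\max\{4\epsilon_n,L^2/(ng_J)\}$. If $T_i$ is in the open middle half of a bin, then $\tilde T_i$ is in that bin. So $(J,h)$ is active and $N\ge nhg_J/8$. Substituting in (3) gives (2). □

For a power of two $w\le1$ and $G\in\mathcal F$, define

$$J_i=[iw,(i+1)w),\qquad A_i(G)=\int_{J_i}(1-G),\qquad p_i(G)=A_i(G)-A_{i+1}(G).$$

Both sequences are positive. They are grid values of convolutions of the density with indicators of intervals, and convolution preserves log-concavity. Hence

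$$A_{i+1}/A_i\ \text{ and }\ p_{i+1}/p_i\ \text{ are nonincreasing in } i. \tag{4}$$

Let $R$ be a positive integer with $F(1-R)\le1/8$ and $S(R-1)\le1/8$. Apply (2) to $[-R,1-R)$ and $[R-1,R)$. For large $n$, on $\mathcal E_n$, each $G\in\mathcal C_n$ has $G(-R)\le1/4$ and $1-G(R)\le1/4$. Its hazard rate is nondecreasing, and so is at least $(\ln3)/(2R)$ on $[R,\infty)$. Thus

$$A_{i+1}(G)\le(1-\kappa)A_i(G)\quad\text{when } iw\ge R,\qquad\text{where }\kappa=w/(4R). \tag{5}$$

The next lemma says that three nearly geometric terms determine the whole tail.

**LEMMA 2A:** *Let $A_i=A_i(G)$ with $G\in\mathcal F$, and let $n\ge3$. Suppose that $A_{j+1}\le(1-\kappa)A_j$ and that $|A_{j+l}-zq^l|\le\eta$ for $l=0,1,2$, where $\kappa>0$, $z>0$, and $0<q\le1-\kappa$. Then*

$$\left|\sum_{i\ge j}A_i-\frac z{1-q}\right|\le C\kappa^{-3}(L\eta+1/n).$$

PROOF. Relabel so that $j=0$. Put $s=A_1/A_0$ and $\xi=A_1^2/A_0-A_2\ge0$. On the convex cone $0<x_1\le(1-\kappa)x_0$, the functions $x_1^2/x_0$ and $x_0^2/(x_0-x_1)$ have Lipschitz constants at most $3$ and $2/\kappa^2$ in the maximum norm. Comparing $(A_0,A_1)$ with $(z,zq)$ gives

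$$\xi\le4\eta,\qquad\left|\frac{A_0}{1-s}-\frac z{1-q}\right|\le\frac{2\eta}{\kappa^2}.$$

It remains to sum $e_i=A_0s^i-A_i$ over $i\ge0$. By (4), $0\le e_i\le A_0(1-\kappa)^i$, and $A_0\le1$.

We claim that also $e_i\le2\xi/\kappa^2$. If $\xi>\kappa p_0/2$, this follows from $e_i\le A_0\le p_0/\kappa$. Otherwise $s'=p_1/p_0=s+\xi/p_0$ is at most $1-\kappa/2$. By (4), $p_l\le p_0(s')^l$, so

$$e_i=\sum_{l=0}^{i-1}(p_l-p_0s^l)\le p_0\left[\frac1{1-s'}-\frac1{1-s}\right]=\frac{\xi}{(1-s')(1-s)}\le\frac{2\xi}{\kappa^2}.$$

Use this bound for $i<L/\kappa$ and the geometric bound for the remaining terms. □

The lower bound moves the tail part of the way toward its exponential envelope.

**LEMMA 3A:** *Let $b$ exceed the median and a mode of $F\in\mathcal F$. Put $M=S(b)m(b)$ and let $0<d\le D(b)$. There is $G\in\mathcal F$, equal to $F$ on $(-\infty,b]$, such that $\alpha(F)-\alpha(G)=d$ and*

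$$\int_b^\infty e^{-(t-b)/m(b)}\left(\sqrt{1-G(t)}-\sqrt{S(t)}\right)^2dt\le C\,\frac{d^2}{M}\ln^3\frac{2M}{d}. \tag{6}$$

PROOF. A continuous positive density is log-concave exactly when $H(p)=f(S^{-1}(p))$ is concave (Bobkov, 1996). Replacing the tail beyond $b$ by its exponential envelope replaces $H$ on $(0,S(b)]$ by its chord from the origin. The resulting function $H_1$ is concave.

Average the two quantile functions with weights $1-\theta$ and $\theta$. The new distribution has

$$H_\theta=\left[(1-\theta)/H+\theta/H_1\right]^{-1}.$$

This is concave, because the weighted harmonic mean is concave and nondecreasing in its arguments. The distribution therefore belongs to $\mathcal F$. It agrees with $F$ up to $b$, and its mean is larger by $\theta D(b)$. Let $G$ correspond to $\theta=d/D(b)$.

To prove (6), pass to the law of $(U-b)/m(b)$ given $U>b$. This divides $d$, $D(b)$, and the integral by $M$. We may thus take $b=0$ and $S(0)=m(0)=1$, with $f$ nonincreasing. Write $D=D(0)<1$.

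For $x\ge0$ let $\psi(x)=S^{-1}(e^{-x})$ and $y(x)=x-\psi(x)$. Then $\psi'=m\circ\psi$ is continuous and nonincreasing, with $\psi'(0)=1$. So $y$ is convex and nondecreasing, $0\le y(x)\le x$, and

$$D=\int_0^\infty ye^{-x}dx=\int_0^\infty y'e^{-x}dx,\qquad y(x)e^{-x}\le D .$$

The survival function at weight $\vartheta$ satisfies $S_\vartheta(\psi_\vartheta(x))=e^{-x}$, where $\psi_\vartheta=\psi+\vartheta y$. At $t=\psi_\vartheta(x)$ we have $\partial_\vartheta\sqrt{S_\vartheta(t)}=e^{-x/2}y/(2\psi_\vartheta')$. By the Cauchy–Schwarz inequality and $\psi_\vartheta\ge\psi$, the integral in (6) is at most $\theta\int_0^\theta Q(\vartheta)\,d\vartheta$, where

$$Q(\vartheta)=\int_0^\infty\left[e^{-\psi}y\right]\left[\frac{ye^{-x}}{\psi_\vartheta'}\right]dx .$$

The first bracket is at most $eD(1+x)$. Indeed, if $y(x)\le1$, it equals $e^{y}ye^{-x}\le eD$. If $y(x)>1$, put $x'=\psi(x)+1<x$. Then $y(x')\ge1$, so $e^{-x'}\le D$ and $e^{-\psi(x)}\le eD$.

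For the second bracket, note that $\psi'_\vartheta\ge\max\{\psi',\vartheta\}$. If $\psi'(x)\ge1/2$, the bracket is at most $2D$. Otherwise choose $x_1<x$ with $\psi'(x_1)=1/2$. Then $D\ge\int_{x_1}^\infty y'e^{-x}dx\ge e^{-x_1}/2$, and

$$e^{-x}/\psi'(x)=f(\psi(x))\le f(\psi(x_1))=2e^{-x_1}\le4D .$$

In both cases the second bracket is at most $(1+x)\min\{4D,e^{-x}/\vartheta\}$.

Splitting the integral at $x=\ln(1/(\vartheta D))$ gives $Q(\vartheta)\le CD^2\ln^3(2/(\vartheta D))$. Integrating over $\vartheta$ and using $\theta D=d$ gives (6). □

**PROOF OF THEOREM 1.** Put $d=r_n/L^3$. For (i) it suffices that the squared Hellinger distance for one observation be $o(1/n)$.

Suppose first that $r_n\le L/\sqrt n$. Take $f_n(t)\propto e^{\lambda t}f(t)$ with $\lambda=2d/\operatorname{Var}U$. This density is log-concave, and its mean differs from that of $f$ by $(2+o(1))d$. Its squared Hellinger distance from $f$ is $O(\lambda^2)=o(1/n)$. Observing $(Y,X)$ in place of $(U,X)$ cannot increase that distance.

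For the remaining $n$ we may assume, by reflection, that $\rho=r_n^+\ge r_n/2>L/(2\sqrt n)$. Fix $b_0\ge1$ beyond the median and a mode. For large $n$, $V_n(b_0)\le\rho/4$. Since $D(\infty)=0$, we have $V_n(\infty)\ge\rho$. So there is $b_1>b_0$ with $V_n(b_1)=\rho/2$, and necessarily $D(b_1)\ge\rho/2$.

As $D(b_1)\le m(0)S(b_1)$, we get $S(b_1)\ge1/n$, and so $\int_{b_0}^{b_1}dt/m(t)\le L$. Let $b$ maximize $Sm/g$ on $[b_0,b_1]$. Then

$$\frac3{16}n\rho^2\le\int_{b_0}^{b_1}\frac Sg\le L\,\frac{S(b)m(b)}{g(b)}. \tag{7}$$

In particular the maximum tends to infinity, so $b>b_0$ for large $n$. Because $m$ is nonincreasing, $b$ also maximizes $S/g$ on $[b_0,b]$. Hence the left derivative of $\ln g$ at $b$ is at most $-1/m(b)$. Concavity of $\ln g$ yields

$$g(t)\le g(b)e^{-(t-b)/m(b)},\qquad t\ge b.$$

We have $D(b)\ge\rho/2\ge d$ for large $n$. Let $F_n$ be the distribution in Lemma 3A. Beyond $b$ both $F$ and $F_n$ exceed $1/2$, so $|\sqrt{F_n}-\sqrt F|\le|\sqrt{1-F_n}-\sqrt S|$. Also $M\le m(0)$ and $d\ge1/n$. By (6) and (7), $n$ times the squared Hellinger distance is at most

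$$C\,\frac{ng(b)}{S(b)m(b)}\,d^2L^3\le C\,\frac{d^2L^4}{\rho^2}\le\frac{C}{L^2}.\qquad\square$$

**PROOF OF THEOREM 2.** Lemma 1A gives (i). For (ii), work on $\mathcal E_n$ and put $\rho=r_n^+$. Since $\alpha(G)-\alpha(F)=\int(G-F)$, by reflection it suffices to bound $|\int_0^\infty(G-F)|$ by $CL^{4K+4}\rho$ for all $G\in\mathcal C_n$.

We have $\rho\ge V_n(1)=cn^{-1/2}$. For $t\ge0$ we also have $D(t)\le Ce^{-ct}$ and $1/g(t)\le C\exp(Ct^{K+1})$. Evaluating $D+V_n$ at $L^{1/(K+2)}$ shows that $\rho$ vanishes faster than every power of $1/L$.

Choose $b$ with $D(b)+V_n(b)\le2\rho$. If $b<R$, raise it to $R$. If $S(b)<\rho$, lower it until $S(b)=\rho$. For large $n$ the resulting point satisfies

$$R\le b\le CL,\qquad S(b)\ge\rho,\qquad D(b)+V_n(b)\le C\rho .$$

Let $w$ be the largest power of two not exceeding $L^{-K}$, and let $j=\lceil b/w\rceil$. By B2, $g$ varies by a bounded factor on each subinterval of $[0,b+4w]$ of length at most $5w$.

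For $0\le i\le j+2$, set $J_i^*=J_i$ if $(i+1)w\le b$, and $J_i^*=[b-w,b)$ otherwise. Then

$$\frac1{ng_{J_i}}\int_{J_i^*}S\le CV_n(b)^2\le C\rho^2,\qquad\int_{J_i^*}S\ge\max\{v_F(J_i),\,w\rho\}.$$

Thus $v_F(J_i)/(ng_{J_i})\le C\rho^2$ and $1/(ng_{J_i})\le C\rho/w$. So (2) applies for large $n$ and gives

$$|A_i(G)-A_i(F)|\le CL^3\rho/w,\qquad0\le i\le j+2 .$$

The terms $0\le i<j$ contribute at most $CL^4\rho/w^2$ in total.

The integrals of $S(b)e^{-(t-b)/m(b)}$ over $J_{j+l}$, $l\ge0$, form a geometric sequence $zq^l$. The hazard bound behind (5) gives $q\le1-\kappa$. Each term is within $D(b)$ of $A_{j+l}(F)$. Lemma 2A therefore applies to both $F$ and $G$, with the same $z$ and $q$, and with $\eta=CL^3\rho/w$. The sums over $i\ge j$ differ by at most $CL^4\rho/w^4\le CL^{4K+4}\rho$.

Finally, $I_n$ contains $\alpha(F)$ and its length tends to zero. So $\hat\alpha_n$ is its midpoint for large $n$. □

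**PROOF OF THEOREM 3.** Expanding the square in the normal density shows that, for fixed $x$,

$$n\,g(t_n+x)\,e^{-(t_n+x)/\sigma}\asymp e^{-x\sqrt{2L}/\tau}. \tag{8}$$

*Lower bound.* Let $\theta$ attain the maximum defining $\omega$. For $x\ge0$ and large $B$, put

$$\varphi_1(x)=e^{-x/\theta},\qquad\varphi_0(x)=e^{-x-B(x-x_B)_+},\qquad\text{where } e^{-x_B}=(1-\theta)(1+1/B).$$

Both functions integrate to $\theta$. As $B\to\infty$,

$$\omega_B:=\int_0^\infty x(\varphi_1-\varphi_0)\,dx\ \to\ \theta^2-\theta-(1-\theta)\ln(1-\theta)=\omega .$$

Fix $\eta\in(0,a)$, and put $\mu=a-\eta$ and $t'=t_n+\eta$. Start with $e^{-|t-\mu|/\sigma}/(2\sigma)$ on $[-t',t']$. At distance $\sigma x$ beyond an endpoint, continue it by its endpoint value times $\varphi_0(x)$ or $\varphi_1(x)$. Use $\varphi_1$ on the right and $\varphi_0$ on the left for $F^1$, and the reverse for $F^0$.

Both densities are log-concave, with a common normalizing constant tending to one. Their medians tend to $\mu$. On the side of the median away from $\mu$, the density decays at exponential rate at least $1/\sigma$. So its value at the median is at least $1/(2\sigma)$. Hence $F^0,F^1\in\mathcal F(a,\sigma)$ for large $n$.

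The two distribution functions agree on $[-t',t']$ and differ by at most $Ce^{-t'/\sigma}$ elsewhere. The total variation distance between the samples is at most $Cng(t')e^{-t'/\sigma}$, which vanishes by (8). The sum of the two risks of any estimator is therefore at least

$$(1-o(1))\,|\alpha(F^1)-\alpha(F^0)|=(1+o(1))\,\omega_B\,\sigma\cosh(\mu/\sigma)\,e^{-t'/\sigma}.$$

Let $B\to\infty$ and $\eta\to0$.

*Upper bound.* If $F\in\mathcal F(a,\sigma)$ has median $\mu$, its hazard rate is at least $1/\sigma$ beyond $\mu$. Thus $S(t)\le e^{-(t-\mu)/\sigma}/2$ for $t\ge\mu$, and similarly on the left. So $\alpha(F)$ is bounded over the class, and one $R$ serves for the whole class in (5).

Stein's identity gives $\Sigma^{-1}E[XY]=(1,\gamma')'\int g\,dF$, and $\int g\,dF\ge3g(R)/4$. By Bernstein's inequality and the normal tail bound, $|\tilde\gamma-\gamma|\le C\sqrt{L/n}$ and $\max_i|W_i|\le C\sqrt L$, except with probability $O(1/n)$, uniformly over the class. Hence $\pi_n(F)=O(1/n)$ uniformly. The complement of $\mathcal E_n$ contributes $O(L/n)=o(R_n)$ to the risk. It remains to show that $|I_n|\le(2+o(1))R_n$ on $\mathcal E_n$, uniformly.

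Fix a power of two $w\le1$. Put $q=e^{-w/\sigma}$, $j=\lfloor t_n/w\rfloor-3$, and $z_n=q^j$. The intervals $J_0,\dots,J_{j+1}$ lie in $[0,t_n-w]$. On that interval the log-convex function $e^{-t/\sigma}/g(t)$ is largest at an endpoint. By (8), for $0\le i\le j+1$,

$$\frac1{ng_{J_i}}\le Cz_ne^{-c\sqrt L},\qquad\frac{v_F(J_i)}{ng_{J_i}}\le Cz_n^2e^{-c\sqrt L}.$$

So (2) gives, uniformly over the class and over $G\in\mathcal C_n$,

$$\sum_{i=0}^{j+1}|A_i(G)-A_i(F)|=o(z_n). \tag{9}$$

Take any sequence $F_n$ in the class, any outcomes in $\mathcal E_n$, and any $G_n,G_n'\in\mathcal C_n$. Every subsequence has a further subsequence along which the medians converge to some $\mu$ and $A_{j+i}(F_n)/z_n\to A_i^*$ for each $i\le1$. By (9), $G_n$ and $G_n'$ have the same limits. With $P=we^{\mu/\sigma}/2$, the hazard bound gives

$$A^*_{i+1}\le qA_i^*,\qquad A_i^*\le Pq^i,\qquad i\le0 .$$

If $A_0^*=0$, then (5) shows that the sums over $i\ge j$ are $o(z_n)$ for both $G_n$ and $G_n'$.

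Suppose $A_0^*>0$, and put $p_i^*=A_i^*-A_{i+1}^*$. On $i\le0$, the sequence $p_i^*/q^i$ is log-concave and bounded below by $(1-q)A_0^*$. It must be nonincreasing, since otherwise it would tend to zero as $i\to-\infty$. Hence $p_0^*/p_{-1}^*\le q$, and

$$Pq^i\ge A_i^*\ge p_0^*\sum_{l=i}^0q^l .$$

Letting $i\to-\infty$ shows that $Q=p_0^*/(1-q)$ is at most $P$. Put $\theta=A_0^*/Q\in(0,1]$.

The first part of (4) gives

$$\limsup\ z_n^{-1}\sum_{i\ge j}A_i(G_n)\le\frac{(A_0^*)^2}{p_0^*}=\frac{Q\theta^2}{1-q}\le Q\theta^2\left(\frac\sigma w+1\right).$$

The second part gives $\limsup p_{j+l}(G_n)/z_n\le p_0^*q^l$ for $l\ge0$. Therefore $\liminf A_{j+l}(G_n)/z_n\ge Q(q^l-1+\theta)_+$. By Fatou's lemma and comparison with an integral,

$$\liminf\ z_n^{-1}\sum_{i\ge j}A_i(G_n)\ge\frac{Q\sigma}w\int_0^\infty(e^{-x}-1+\theta)_+dx=\frac{Q\sigma}{w}\{\theta+(1-\theta)\ln(1-\theta)\},$$

with $0\ln0=0$. The same bounds hold for $G_n'$. Using (9), in both cases

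$$\limsup\ z_n^{-1}\left|\int_0^\infty(G_n-G_n')\right|\le P(\omega\sigma/w+1)=\tfrac12e^{\mu/\sigma}(\omega\sigma+w).$$

The left half-line gives the same bound with $-\mu$ in place of $\mu$. Since $|\mu|\le a$ and $z_n\le e^{(4w-t_n)/\sigma}$, we obtain, uniformly on $\mathcal E_n$,

$$e^{t_n/\sigma}|I_n|\le e^{4w/\sigma}\cosh(a/\sigma)(\omega\sigma+w)+o(1).$$

Let $w\to0$. □

**PROOF OF THEOREM 4.** Let $\Lambda$ be the logistic distribution function. Let $\chi\ge0$ be smooth, with compact support in $(0,1)$ and integral one. For a binary sequence $\xi=(\xi_j)$ and a small $\eta>0$, put

$$F_\xi(t)=\Lambda(t)+\eta\sum_{j\ge1}\xi_je^{-2j}\chi(t-j).$$

On $[j,j+1]$ its derivative is $\Lambda'(1+y)$, where $y$, $y'$, and $y''$ are $O(\eta e^{-j})$. On the same interval $(\ln\Lambda')''=-2\Lambda'\le-ce^{-j}$. So for one sufficiently small $\eta$, every $F_\xi$ lies in $\mathcal F$, has a bounded score, and has density within a factor of two of $\Lambda'$.

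Let $n_j=\lceil e^{j^2/(4\tau^2)}\rceil$. Changing $\xi_j$ alone changes $\alpha$ by $\eta e^{-2j}$. For large $j$ this is at least $2e^{-5\tau\sqrt{\ln n_j}}$. The same change moves the law of a sample of size $n_j$ by at most $n_jP\{T>j\}\to0$ in total variation.

Let $q_j(\xi)$ be the probability in the statement, at $n=n_j$ and $F=F_\xi$. Draw the $\xi_j$ as independent fair bits. The preceding comparison gives $Eq_j(\xi)\ge1/2-o(1)$. By Fatou's lemma applied to $1-q_j$, $E\limsup_jq_j(\xi)\ge1/2$. Hence some fixed $\xi$ has $\limsup_jq_j(\xi)\ge1/2$. □
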